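\documentclass[letterpaper,onecolumn,10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Learning Distributions under Robust Local Differential Privacy without Public Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study $n$ users who hold i.i.d.\ records $(S,U)$, report once each, and need to hide only $S\in\mathcal S$. Robust Local Differential Privacy (RLDP) achieves this with a confidence set built from public records. We remove these records and ask how well the distribution of $U$ given $S=s$ can be learned from the private reports alone, when $\eps$-privacy must hold with probability $1-\beta$ at every data distribution. Let $U$ take $k$ values, and let $p=\PP(S=s)$ and $L_0=\log(1/\beta)$. For $\eps\le1/4$, $\beta\le1/(|\mathcal S|n)$ and $n\ge CkL_0/(p\eps)^2$, the minimax $\ell_1$ risk of interactive protocols is of order
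\[
\sqrt{k/(np^2)}+L_0^{-1/2}\exp\!\big(-\Theta(np^2\eps^2/(kL_0))\big).
\]
Thus, for fixed $p$ and up to logarithmic factors, $k/\alpha^2+k/\eps^2$ users give error $\alpha$, whereas local differential privacy needs $k^2/(\alpha\eps)^2$. The gain requires interaction. For a fixed number $r$ of rounds, fixed $\eps\le1/4$, a fixed distribution of $S$, a small fixed error and $\beta=1/k$, the number of users needed is $k^{1+1/(2^r-1)}$ up to a factor $O(\log k)$.
\end{abstract}

\section{Introduction}

Suppose that each of $n$ users holds a record $(S,U)$, drawn independently from an unknown distribution $P$. An aggregator is interested in $U$, and the users want to keep $S$ hidden. Withholding $S$ is not enough, because $U$ may reveal it. Each user therefore sends a randomized report $Y$, which should satisfy
\begin{equation}\label{eq:priv}
\PP(Y=y\mid S=s)\le e^{\eps}\,\PP(Y=y\mid S=s')\qquad\text{for all }y,s,s'.
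\end{equation}
This condition comes from \cite{L20} and is an instance of Pufferfish privacy \cite{KM14}. Local Differential Privacy (LDP) \cite{KLNRS} implies it for every $P$, but LDP also hides $U$, and that is expensive. For $\eps\le1$, learning a distribution on $k$ symbols to $\ell_1$ error $\alpha$ takes $\Theta(k^2/(\alpha\eps)^2)$ users under LDP \cite{DJW,KBR}, even with sequential interaction \cite{ACLST}. Without privacy it takes $\Theta(k/\alpha^2)$.

To benefit from the weaker condition \eqref{eq:priv} one has to know something about $P$. In the RLDP framework of Lopuha\"a-Zwakenberg and Goseling \cite{LG21}, a public dataset supplies a confidence set, and \eqref{eq:priv} is imposed on all of its members. In \cite{GL22} the same authors compute the mechanisms of least distortion under this constraint. There is a circularity here: before the users can protect $S$, somebody has to publish enough records, including $S$, to estimate their distribution. This leaves a basic question open. If nothing is known about $P$, is it any cheaper to protect $S$ than to protect the whole record?

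We show that it is much cheaper, and we determine by how much. The confidence sets are built from earlier private reports, and we keep the guarantee of RLDP: whatever $P$ is, with probability $1-\beta$ every mechanism used satisfies \eqref{eq:priv}. Let $p=\PP(S=s)$ and $L_0=\log(1/\beta)$. For $\eps\le1/4$, $\beta\le1/(|\mathcal S|n)$ and $n\ge CkL_0/(p\eps)^2$, the minimax $\ell_1$ risk for the distribution of $U$ given $S=s$ is
\begin{equation}\label{eq:main}
R_n\asymp\sqrt{\frac{k}{np^2}}+\frac1{\sqrt{L_0}}\exp\left(-\Theta\Big(\frac{np^2\eps^2}{kL_0}\Big)\right).
\end{equation}
The upper and lower bounds differ only in universal constants, in front and in the exponent. Three points stand out.
\begin{enumerate}
\item The first term does not involve $\eps$. It is the risk $\sqrt{k/(np)}$ for unprotected records, multiplied by $p^{-1/2}$.
\item The part of the risk that depends on $\eps$ decays exponentially in $n$. For fixed $p$ the sample complexity is $k/\alpha^2+k/\eps^2$, up to logarithmic factors on the second term. The cost of privacy is added to the cost of estimation instead of multiplying it.
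\item The gain requires interaction. At constant accuracy and privacy level, one, two and three rounds need about $k^2$, $k^{4/3}$ and $k^{8/7}$ users. A nearly linear number of users needs about $\log_2\log k$ rounds.
\end{enumerate}

The closest earlier work is \cite{LG21,GL22}, together with \cite{DWCS,Grosse}, which study other leakage measures when the distribution is estimated. There the estimate comes from unprotected samples. The relaxations of LDP in \cite{MK19,ABKRS} also lower the cost of distribution estimation. They do so by dropping the constraints between some pairs of inputs, so they do not protect an attribute whose correlation with the input is unknown. Adaptive randomized response is used in \cite{AY24}, but within LDP, where the lower bound of \cite{ACLST} applies. We are not aware of an earlier protocol that improves on the LDP rate under \eqref{eq:priv} without prior knowledge of $P$.

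Our protocol rests on one observation. A report can be arranged so that its leakage about $S$ is proportional to the \emph{error} of the current estimate. Halving that error allows the signal to be doubled, so every further halving costs the same number of users. Rescaling of this kind goes back to the feedback code of Schalkwijk and Kailath \cite{SK}, and is used for centrally private mean estimation in \cite{CoinPress}. We combine it with dummy values as in \cite{Arcolezi}, prefix trees as in \cite{BNST}, and a block mechanism modelled on \cite{ABKRS}. For the converse, the contraction inequalities for LDP are not available, since our mechanisms need not be LDP. We show instead that a mechanism which is too informative in some direction violates privacy at a distribution that the past reports have not excluded. The argument uses a symmetric shift, familiar for Gaussian measures \cite{LT}, and the determinant potential known from linear bandits \cite{APS}. The exponent in our round tradeoff also occurs, for a different problem, in \cite{Gopi}.

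Section~\ref{sec:model} defines the model and Section~\ref{sec:tools} recalls two probabilistic tools. Section~\ref{sec:results} contains the main theorems and the protocol. Section~\ref{sec:cons} draws some consequences, and Section~\ref{sec:disc} discusses limitations and open questions. The proofs of our results are in the appendices.

\section{Model}\label{sec:model}

Let $\mathcal S$ have $m\ge2$ elements and let $\mathcal U=\{1,\dots,k\}$ with $k\ge2$. A distribution $P$ on $\mathcal S\times\mathcal U$ is given by its marginal $(p_s)_{s}$, with all $p_s>0$, and its conditionals $P_s=P_{U|S=s}$. There are $n\ge4$ users with i.i.d.\ records $(S_i,U_i)\sim P$. A \emph{mechanism} is a stochastic matrix $Q(y|s,u)$ with a finite output alphabet. Fix $\eps>0$. We call $Q$ \emph{private at $P$} if \eqref{eq:priv} holds, that is,
\[
\sum_uP_s(u)Q(y|s,u)\le e^\eps\sum_uP_{s'}(u)Q(y|s',u)\qquad\text{for all }y,s,s'.
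\]
In the terminology of \cite{LG21,GL22}, $Q$ is $(\eps,\mathcal F)$-RLDP if it is private at every $P\in\mathcal F$.

In a \emph{protocol}, user $i$ sends one report $Y_i\sim Q_i(\cdot|S_i,U_i)$. The mechanism $Q_i$ is a function of $Y_1,\dots,Y_{i-1}$ and of a public random seed $Z$ that is independent of the records. The estimates $\hat P_s$ are functions of the transcript $(Z,Y_1,\dots,Y_n)$. The protocol has \emph{$r$ rounds} if the users are divided in advance into $r$ consecutive batches, and $Q_i$ depends only on $Z$ and on the reports of earlier batches.

\begin{definition}
A protocol is $(\eps,\beta)$-private if, for every $P$,
\[
\PP_P\big(Q_1,\dots,Q_n\text{ are all private at }P\big)\ge1-\beta .
\]
\end{definition}

Equivalently, $Q_i$ is $(\eps,\mathcal F_i)$-RLDP, where the sets $\mathcal F_i$ are computed from the past and cover $P$ simultaneously with probability at least $1-\beta$. The definition also protects the transcript as a whole. For every $P$, every user $i$, and every event $E$ that depends on the transcript and on the records of all other users,
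\[
\PP(E\mid S_i=s)\le e^\eps\,\PP(E\mid S_i=s')+\beta .
\]
To see this, condition on the seed, the earlier reports and the other records, all of which are independent of $(S_i,U_i)$. Except with probability $\beta$, the mechanism $Q_i$ is private at $P$, and the later reports depend on user $i$ only through $Y_i$.

Fix the marginal of $S$ and a value $s$, and write $p=p_s$. The minimax risk is
\[
R_n=\inf\ \sup_P\ \EE_P\|\hat P_s-P_s\|_1 ,
\]
where the infimum is over $(\eps,\beta)$-private protocols and the supremum is over all $P$ with this marginal. We write $R_{n,r}$ when the protocols are limited to $r$ rounds. Our upper bounds are attained for all $s$ at once, by protocols that do not know the marginal. Our lower bounds hold even if everything except $P_s$ is known.

The letters $c$ and $C$ denote positive universal constants, which may differ between occurrences. Inequalities between vectors are coordinatewise.

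\section{Concentration and change of measure}\label{sec:tools}

We use Bernstein's inequality \cite{BLM} in the following form.

\begin{lemma}\label{lem:bern}
Let $\bar X$ be the average of $N$ independent copies of $X\in[-1,1]$. Let $L>0$ and $v\ge\max\{\EE X^2,L/N\}$. Then $|\bar X-\EE X|\le3\sqrt{vL/N}$, except with probability at most $2e^{-L}$.
\end{lemma}

Indeed, a deviation larger than $t$ has probability at most $2\exp(-Nt^2/(2v+4t/3))$, and here $t\le3v$. The second tool is the standard second-moment bound, in a form that allows interaction. Recall that $\chi^2(q\|q')=\sum_y(q(y)-q'(y))^2/q'(y)$.

\begin{lemma}\label{lem:com}
Let $\PP$ and $\PP'$ be the laws of the transcript of one protocol under two arbitrary distributions of the records. Let $q_j$ and $q_j'$ be the corresponding laws of $Y_j$ given the past. Suppose that the event $E$ is determined by $(Z,Y_1,\dots,Y_i)$, and that on $E$ we have $\chi^2(q_j\|q_j')\le\delta$ for all $j\le i$. Then $\PP(E)^2\le e^{n\delta}\,\PP'(E)$.
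\end{lemma}

To prove it, put $\Lambda=\prod_{j\le i}\one\{\chi^2(q_j\|q_j')\le\delta\}\,q_j(Y_j)/q_j'(Y_j)$. Then $\PP(E)=\EE'[\Lambda\one_E]$, and successive conditioning gives $\EE'\Lambda^2\le(1+\delta)^n$. Now apply the Cauchy--Schwarz inequality.

\section{Minimax risk without public data}\label{sec:results}

\subsection{Achievability}\label{sec:ach}

From here on we write
\[
L=\log(2mn^2/\beta),\qquad L_0=\log(1/\beta).
\]

\begin{theorem}\label{th:upper}
Let $\eps\le1$ and $0<\beta<1$. There is an $(\eps,\beta)$-private protocol, depending only on $(m,k,n,\eps,\beta)$ and with reports of $O(m\log k)$ bits, such that for every $P$ and every $s$ with $np_s^2\eps^2\ge CkL$,
\[
\EE\|\hat P_s-P_s\|_1\le C\sqrt{\frac{k}{np_s^2}}+\frac{C}{\sqrt L}\exp\left(-c\,\frac{np_s^2\eps^2}{kL}\right).
\]
\end{theorem}

The privacy guarantee covers all values of $S$, including those too rare to be estimated. We now describe the parts of the protocol. Put $\eta=\eps/3$.

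\emph{Slots.} A report is a tuple $(Y^s)_{s\in\mathcal S}$ whose components are independent given the record. Component $s$ is specified by a \emph{slot}, which is a pair consisting of a distribution $\nu$ and a channel $W(y|u)$. A user with $S=s$ draws $Y^s$ from $W(\cdot|U)$. Every other user draws a dummy value from $\nu$. With $WP_s=\sum_uP_s(u)W(\cdot|u)$, the law of $Y^s$ is therefore $\nu+p_s(WP_s-\nu)$. We call the slot \emph{safe} if
\[
|WP_s-\nu|\le\eta\,\nu .
\]
A \emph{closed} slot has a constant output, and is always safe.

\begin{lemma}\label{lem:slots}
If $\eps\le1$ and all $m$ slots are safe, then the mechanism is private at $P$.
\end{lemma}

The slots can thus be run in parallel, each with its own schedule. We fix $s$ and write $p=p_s$. There are three kinds of step, and every step uses new users.

\emph{Counting.} Take $\nu$ uniform on $\{-1,1\}$ and $W(\pm1|u)=(1\pm\eta)/2$. This slot is always safe. Let $\hat p$ be the average of $N$ outputs, divided by $\eta$. It is unbiased, so $\EE|\hat p-p|\le1/(\eta\sqrt N)$. Except with probability $2e^{-L}$,
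\begin{equation}\label{eq:count}
|\hat p-p|\le\frac9\eps\sqrt{L/N}.
\end{equation}
This follows from Lemma~\ref{lem:bern} if $N\ge L$, and is trivial otherwise. If $\hat p>0$, define the batch size
\[
M=\big\lceil2^{18}L/(\hat p\eps)^2\big\rceil .
\]
Since $\hat p\eps\le3$, we have $M\ge L$. If $N\ge M$, then \eqref{eq:count} implies
\begin{equation}\label{eq:rel}
|p/\hat p-1|\le1/8 .
\end{equation}

\emph{Splitting.} An \emph{envelope} of a partition $\mathcal A$ of $\mathcal U$ is a distribution $\mu$ on its blocks such that $P_s(A)\le2\mu(A)$ for all $A\in\mathcal A$. The partition with one block has a trivial envelope. Suppose that $|\mathcal A|\le K$ and that $\mathcal B$ is obtained by cutting each block into at most $b$ parts. Let $\nu$ be the law of a pair $(A,\xi)$, where $A\sim\mu$ and $\xi$ is independent and uniform on $\{-1,1\}^b$. If $u$ lies in the $j$th part of $A$, then with probability $\eta/4$ the channel $W$ outputs this $A$, together with a uniform $\xi$ conditioned on $\xi_j=1$. Otherwise it draws from $\nu$.

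\begin{lemma}\label{lem:split}
If $\mu$ is an envelope of $\mathcal A$, the splitting slot is safe. Suppose also that \eqref{eq:rel} holds and that $N\ge Kb^2M$ users take this step. Then, except with probability $2Ne^{-L}$, the aggregator obtains an envelope of $\mathcal B$ and a vector $\tilde P$ with
\[
\sum_{B\in\mathcal B}|\tilde P(B)-P_s(B)|\le|p/\hat p-1|+\frac{63\,b}{\hat p\eps}\sqrt{\frac{KL}{N}} .
\]
\end{lemma}

\emph{Zooming.} Given an envelope $\mu$ of the partition into single symbols, fix $\nu=\mu/2+1/(2k)$, so that $P_s\le4\nu$. A \emph{state} is a pair $(\bar P,\rho)$, where $\bar P\le4\nu$ is a distribution and $\rho\ge4\eta$. It is \emph{valid} if $|P_s-\bar P|\le\rho\nu$. The state $(\nu,4)$ is valid. The zooming slot consists of $\nu$ and
\begin{equation}\label{eq:zoom}
W(y|u)=\nu(y)+\frac\eta\rho\big(\one\{y=u\}-\bar P(y)\big).
\end{equation}
This is a channel because $\eta\bar P/\rho\le\nu$. The weight on the true symbol grows as the radius $\rho$ shrinks.

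\begin{lemma}\label{lem:zoom}
If the state is valid, the zooming slot is safe. Suppose also that $P_s\le4\nu$, that \eqref{eq:rel} holds, and that $N=kM$ users take this step. Then, except with probability $2Ne^{-L}$, the aggregator obtains a valid state with radius $\max\{\rho/2,4\eta\}$.
\end{lemma}

\emph{The protocol.} Form four groups of $N_0=\lfloor n/4\rfloor$ users. For each $s$:
\begin{enumerate}
\item The first group counts. If $\hat p\le0$ or $N_0<8kM$, close the slot for good and output the uniform distribution.
\item The second group splits along a binary tree, from $\mathcal U$ down to single symbols. Step $j=0,\dots,\lceil\log_2k\rceil-1$ has $K=2^j$, $b=2$ and $4KM$ users. Together these steps use at most $8kM$ users.
\item The third group takes $T=\lfloor N_0/(kM)\rfloor$ zooming steps, starting from $(\nu,4)$.
\item The whole fourth group uses the zooming slot of the last state. With $\hat q$ the empirical distribution of its outputs, compute
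\begin{equation}\label{eq:est}
\tilde P=\bar P+\frac{\rho}{\hat p\eta}(\hat q-\nu).
\end{equation}
Output a distribution $\hat P_s$ that is closest to $\tilde P$ in $\ell_1$.
\end{enumerate}
Users who are not assigned to a step use the closed slot.

\subsection{Converse}

No protocol can do substantially better, whatever its output alphabets and however it adapts to the past.

\begin{theorem}\label{th:lower}
Let $\eps\le1/4$.
\begin{enumerate}
\item[(i)] If $0<\beta\le\min\{1/k,1/16\}$, then
\[
R_n\ge\frac{c}{\sqrt{L_0+np^2/k}}+\frac{c}{\sqrt{L_0}}\exp\left(-27\,\frac{np^2\eps^2}{kL_0}\right).
\]
\item[(ii)] If $\beta\le1/4$, then $R_n\ge c\exp(-6np^2\eps^2/k)$.
\end{enumerate}
\end{theorem}

Suppose that $\beta\le1/(mn)$ and $np^2\eps^2\ge CkL_0$. Then $L_0\le L\le3L_0$, $L_0\le np^2/k$, and the condition in (i) holds. Theorems~\ref{th:upper} and~\ref{th:lower} therefore give \eqref{eq:main}. Part (ii) shows that order $k/(p\eps)^2$ users are needed even for a small constant error and constant $\beta$.

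\subsection{Number of rounds}

Put $\omega=2^r/(2^r-1)=1+1/(2^r-1)$.

\begin{theorem}\label{th:rounds}
Let $r\ge1$.
\begin{enumerate}
\item[(i)] If $\eps\le1$ and $0<\beta<1$, then $R_{n,r}\le C\sqrt{rLk^{\omega}/(np^2\eps^2)}$.
\item[(ii)] If $\eps\le1/4$, $\beta\le(20r)^{-2}$ and $np^2\le k^\omega/72$, then $R_{n,r}\ge1/40$.
\end{enumerate}
\end{theorem}

Fix $\eps\le1/4$, the distribution of $S$, and a target error below $1/40$, and let $\beta=1/k$ with $k\to\infty$. For fixed $r$ the number of users needed is then between $\Omega(k^\omega)$ and $O(k^\omega\log k)$. In particular, one round has the same quadratic dependence on $k$ as LDP. To manage with $k(\log k)^{O(1)}$ users, $(1+o(1))\log_2\log k$ rounds are necessary and sufficient.

\section{Consequences}\label{sec:cons}

We first express \eqref{eq:main} as a sample complexity. Let $n^*(\alpha)$ be the least $n$ with $R_n\le\alpha$.

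\begin{corollary}\label{cor:sample}
If $\eps\le1/4$, $0<\beta\le\alpha\eps p/(mk)$ and $\alpha\le\min\{1,c/\sqrt{L_0}\}$, then, up to universal constant factors,
\[
n^*(\alpha)\asymp\frac{k}{p^2}\left(\frac1{\alpha^2}+\frac{L_0}{\eps^2}\log\frac1{\alpha^2L_0}\right).
\]
\end{corollary}

The splitting step is also useful when $k$ is much larger than $n$.

\begin{corollary}\label{cor:heavy}
Let $\eps\le1$, $0<\beta<1$, and let $K\ge1$ be an integer. There is an $(\eps,\beta)$-private protocol that outputs a list of at most $2K$ symbols for each $s$, with the following property. With probability at least $1-\beta$, for every $s$ with $np_s^2\eps^2\ge CKL\log k$, the list contains all $u$ with $P_s(u)\ge1/K$.
\end{corollary}

Up to logarithms, and for fixed $p_s$ and $\eps$, this finds the symbols of probability of order $1/n$. Heavy-hitter protocols under LDP reach order $1/\sqrt n$ \cite{BNST}.

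Finally, Theorem~\ref{th:upper} can be applied to a quantization of continuous data. Let $U\in[0,1]$, fix $\eps$ and the distribution of $S$, and let $\beta$ be polynomially small in $n$. Run the protocol on $k=\lceil n^{1/3}\rceil$ bins of equal length. It is private for every distribution. If $U$ has a Lipschitz density given $S=s$, binning adds $O(1/k)$ to the error, so the histogram has expected $L^1$ error $O(n^{-1/3})$. This is the classical rate without privacy. Under LDP the rate is $n^{-1/4}$ \cite{DJW,BDKS}.

\section{Discussion}\label{sec:disc}

RLDP does not need a public dataset. The private reports can supply their own confidence sets, and after a start-up period that is nearly linear in $k$, the order of the estimation error no longer depends on $\eps$.

The gain has the same scope as condition \eqref{eq:priv}. It offers no guarantee against an attacker with side information about the targeted user's own $U$, nor for repeated reports of one record. Since the confidence sets come from the reports, privacy also relies on the records being i.i.d.\ and on the protocol being followed. The gain concerns the conditionals $P_s$ and not the marginal of $S$, because for given conditionals a private mechanism is an $\eps$-LDP channel from $S$ to $Y$.

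Several quantitative questions remain. The constants in the protocol are large and have not been optimized, and the best constant in the exponent of \eqref{eq:main} is unknown. For $k\lesssim np^2\eps^2\lesssim kL_0$ our bounds determine the risk only within a factor $O(\sqrt{L_0})$. The lower bound in Theorem~\ref{th:rounds} has the right power of $k$, but it does not capture the dependence on $\eps$. It would also be valuable to know how many dishonest users such a protocol can tolerate.

\appendices

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:slots}]
Let $\bar\nu$ be the product of the $m$ dummy distributions. The law of the report given $S=s$ differs from $\bar\nu$ only in factor $s$, so it lies between $(1-\eta)\bar\nu$ and $(1+\eta)\bar\nu$. Since $\eta\le1/3$, we have $\log\frac{1+\eta}{1-\eta}\le\frac{2\eta}{1-\eta}\le\eps$.
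\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:split}]
Put $\theta=\eta/4=\eps/12$, and let $B_{A,j}$ be the $j$th part of $A$. Then $WP_s=(1-\theta)\nu+\theta t$, where
\[
0\le t(A,\xi)=2^{-b}\sum_jP_s(B_{A,j})(1+\xi_j)\le2^{1-b}P_s(A)\le4\nu(A,\xi).
\]
Hence $|WP_s-\nu|\le3\theta\nu$, and the slot is safe.

For $B=B_{A,j}$, let $X_B$ equal $\xi_j$ if the output names the block $A$, and $0$ otherwise. Then $\EE X_B=p\theta P_s(B)$. By safety, $\EE X_B^2\le2\mu(A)$. We apply Lemma~\ref{lem:bern} with $v_A=2\mu(A)+1/K$, which is allowed because $N\ge KL$. Put $\tilde P(B)=\bar X_B/(\hat p\theta)$. There are at most $Kb\le N$ parts, so except with probability $2Ne^{-L}$,
\[
\big|\tilde P(B)-(p/\hat p)P_s(B)\big|\le e_B:=\frac{3}{\hat p\theta}\sqrt{v_AL/N}\qquad\text{for all }B .
\]
By the Cauchy--Schwarz inequality, $\sum_A\sqrt{v_A}\le\sqrt{3K}$. Therefore
\[
\sum_Be_B\le\frac{63\,b}{\hat p\eps}\sqrt{\frac{KL}{N}}\le\frac{63}{512}<\frac18 .
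\]
This proves the error bound. Now let $z(B)=\max\{\tilde P(B)+e_B,0\}$. By \eqref{eq:rel}, $z(B)\ge\frac78P_s(B)$ and $\sum_Bz(B)\le\frac98+\frac28$. After normalization, $z$ is at least $\frac7{11}P_s$ on every part, so it is an envelope. If $z=0$, which can happen only on the exceptional event, the aggregator takes the uniform distribution.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:zoom}]
By \eqref{eq:zoom}, $WP_s-\nu=(\eta/\rho)(P_s-\bar P)$, so a valid state gives a safe slot. The output law is $q=\nu+(p\eta/\rho)(P_s-\bar P)\le2\nu$. Define $\tilde P$ by \eqref{eq:est}, using the $N$ outputs of this step. Then
\begin{equation}\label{eq:decomp}
\tilde P-P_s=(p/\hat p-1)(P_s-\bar P)+\frac{\rho}{\hat p\eta}(\hat q-q).
\end{equation}
Apply Lemma~\ref{lem:bern} to each symbol $u$, with $v=2\nu(u)\ge1/k\ge L/N$. Except with probability $2ke^{-L}\le2Ne^{-L}$,
\[
|\hat q-q|\le3\sqrt{2\nu L/N}\le6\nu\sqrt{kL/N}\le\frac{6\hat p\eps}{512}\,\nu .
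\]
Each term on the right of \eqref{eq:decomp} is then at most $\rho\nu/8$ in absolute value. The aggregator picks any distribution $\bar P'$ with $\bar P'\le4\nu$ and $|\bar P'-\tilde P|\le\rho\nu/4$. One exists, since $P_s$ qualifies, and any such choice satisfies $|P_s-\bar P'|\le\rho\nu/2$. If none exists, the aggregator keeps $\bar P$, so that the next channel is always well defined.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:upper}]
Let $G$ be the event that \eqref{eq:count} holds for every slot, and that the conclusions of Lemmas~\ref{lem:split} and~\ref{lem:zoom} hold at every step taken by the second and third groups. A slot that stays open has $N_0\ge M$, so \eqref{eq:count} gives \eqref{eq:rel}. As long as no step of a slot has failed, the hypotheses for its next step hold. Given the past, the outputs of that slot during the step are i.i.d., whatever the other slots do. Summing over the first failure in each slot gives
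\begin{equation}\label{eq:union}
\PP(G^c)\le2mne^{-L}=\beta/n .
\end{equation}
On $G$ every slot of every user is safe. By Lemma~\ref{lem:slots} the protocol is $(\eps,\beta)$-private. Each slot has $O(k)$ outputs, which gives the report length.

Now suppose that $\kappa=np^2\eps^2/(kL)$ exceeds a large constant. On $G$, \eqref{eq:count} gives $\hat p\ge p/2$, and so $M\le CL/(p\eps)^2$. Hence the slot stays open and $T\ge c\kappa$. The last state is valid, and its radius is at most the deterministic number $\bar\rho=4\eta+4e^{-c\kappa}$.

Condition on the first three groups, which determine $G$. For the fourth group, $\EE\|\hat q-q\|_1\le\sqrt{k/N_0}$. On $G$ we also have $\|P_s-\bar P\|_1\le\bar\rho$. Taking expectations in \eqref{eq:decomp},
\[
\EE\big[\|\tilde P-P_s\|_1\one_G\big]\le\frac{2\bar\rho}{p}\left(\EE|\hat p-p|+\frac1\eta\sqrt{\frac k{N_0}}\right)\le\frac{4\bar\rho}{p\eta}\sqrt{\frac k{N_0}}\le C\sqrt{\frac{k}{np^2}}+\frac{Ce^{-c\kappa}}{\sqrt{\kappa L}} .
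\]
Passing to a closest distribution at most doubles the error. By \eqref{eq:union}, the event $G^c$ contributes at most $2/n$, which the first term absorbs.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We first set up notation that is also used in Appendix~\ref{app:rounds}. Fix the marginal of $S$ and arbitrary conditionals $P_{s'}$ for $s'\ne s$, and identify $P$ with $P_s$. For a mechanism $Q$ let $\nu(y)=\PP(Y=y\mid S\ne s)$, which does not depend on $P_s$. For $\nu(y)>0$ put
\[
f_y(u)=\frac{Q(y|s,u)}{\nu(y)},\qquad\ell_y=\sum_uP_s(u)f_y(u),\qquad\lambda_y=1-p+p\,\ell_y ,
\]
so that $\PP(Y=y)=\nu(y)\lambda_y$. The distribution $\nu$ is a mixture of the laws of $Y$ given $S=s'$. Hence, if $Q$ is private at $P_s$, the outputs with $\nu(y)=0$ have probability zero, and all other outputs satisfy
\begin{equation}\label{eq:I}
\ell_y,\lambda_y\in I:=[e^{-\eps},e^{\eps}].
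\end{equation}
Let $\PP_*$ be the law of the transcript when all records are drawn conditionally on $S\ne s$. It does not depend on $P_s$.

Let $d=\lfloor k/2\rfloor\ge k/3$. For $x\in[-1,1]^d$ take $P_s=P^x$, where
\[
P^x(2j-1)=\frac{1+x_j}{2d},\qquad P^x(2j)=\frac{1-x_j}{2d},\qquad j=1,\dots,d,
\]
and write $\PP_x$ for the law of the transcript. With $\hat x_j=d\,(\hat P_s(2j-1)-\hat P_s(2j))$ we have
\begin{equation}\label{eq:loss}
\|\hat P_s-P^x\|_1\ge\|\hat x-x\|_1/d .
\end{equation}

\subsection{Proof of part (i)}

Let $\gamma$ be the centred Gaussian measure on $\mathbb R^d$ with covariance $(16L_0)^{-1}\mathrm{Id}$, restricted to $[-1,1]^d$ and not renormalized. Since $\beta\le1/k$,
\begin{equation}\label{eq:prior}
\gamma\big([-\tfrac12,\tfrac12]^d\big)\ge1-2de^{-2L_0}\ge1-\beta .
\end{equation}
Let $\mathbf P$ be the joint measure of $x\sim\gamma$ and a transcript drawn from $\PP_x$. Its total mass is at most one.

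Write $\nu_j$ for the distribution $\nu$ of $Q_j$. Call a history $(Z,Y_1,\dots,Y_i)$ \emph{regular} if $\nu_j(Y_j)>0$ for all $j\le i$. For a regular history, let $\ell_j(x)$ and $\lambda_j(x)$ be the quantities above for $Q_j$, $Y_j$ and $P^x$. They are affine in $x$, say $\ell_j(x)=\ell_j(0)+a_j^Tx$. Define
\begin{align*}
J_i&=16L_0\,\mathrm{Id}+p^2\sum_{j\le i}a_ja_j^T, &
\pi_i(dx)&=\prod_{j\le i}\lambda_j(x)\,\gamma(dx),\\
\mathcal G_i&=\{x\in[-\tfrac12,\tfrac12]^d:\ell_j(x)\in I\text{ for all }j\le i\}, &
\mathcal H_i&=\{x\in[-1,1]^d:\ell_i(x)\notin I\}.
\end{align*}
For other histories let $\mathcal G_i=\mathcal H_i=\emptyset$. The measure $\pi_i$ is an unnormalized posterior. If $V\subset[-1,1]^d$ is determined by the history up to time $i$, and is empty when that history is not regular, then
\begin{equation}\label{eq:bayes}
\mathbf P(x\in V)=\EE_*\pi_i(V).
\end{equation}
Put $w=2.1\,\eps$. For $\eps\le1/4$ this exceeds the length $2\sinh\eps$ of $I$.

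\begin{lemma}\label{lem:shift}
Fix a regular history of length $i$. Suppose that $\|v\|_2\le1/2$ and $|a_j^Tv|\le w$ for all $j\le i$. Then every Borel set $V\subset\mathcal G_i$ satisfies
\[
2\pi_i(V)\le e^{2v^TJ_iv}\big(\pi_i(V+v)+\pi_i(V-v)\big).
\]
\end{lemma}

\begin{IEEEproof}
Let $g$ be the density of $\pi_i$ and let $x\in\mathcal G_i$. Then $x\pm v\in[-1,1]^d$ and $\lambda_j(x)\ge e^{-1/4}$. The numbers $z_j=p\,a_j^Tv/\lambda_j(x)$ satisfy $z_j^2\le e^{1/2}w^2<1/2$, and also $z_j^2\le2p^2(a_j^Tv)^2$. Since $1-t\ge e^{-2t}$ on $[0,1/2]$,
\[
\frac{g(x+v)g(x-v)}{g(x)^2}=e^{-16L_0\|v\|_2^2}\prod_{j\le i}(1-z_j^2)\ge e^{-4v^TJ_iv}.
\]
By the inequality of arithmetic and geometric means, $2g(x)\le e^{2v^TJ_iv}(g(x+v)+g(x-v))$. Integrate over $V$.
\end{IEEEproof}

\emph{Step 1: privacy limits the information in each report.} Let $\tau$ be the first $i$ for which the history is regular and
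\[
a_i^TJ_{i-1}^{-1}a_i>4w^2/L_0 ,
\]
with $\tau=\infty$ if there is none. On $\{\tau=i\}$ put
\[
v=\frac{w\,J_{i-1}^{-1}a_i}{a_i^TJ_{i-1}^{-1}a_i}.
\]
Then $a_i^Tv=w$ and $v^TJ_{i-1}v<L_0/4$. In particular $\|v\|_2\le1/8$. For $j<i$ we have $J_{j-1}\preceq J_{i-1}$, and therefore
\begin{equation}\label{eq:cs}
(a_j^Tv)^2\le(a_j^TJ_{j-1}^{-1}a_j)(v^TJ_{j-1}v)\le w^2 .
\end{equation}
So Lemma~\ref{lem:shift} applies, and $e^{2v^TJ_iv}\le e^{L_0/2+2w^2}\le2/\sqrt\beta$. Because $a_i^Tv=w$ exceeds the length of $I$, both $\mathcal G_i+v$ and $\mathcal G_i-v$ lie in $\mathcal H_i$. Hence
\[
\pi_i(\mathcal G_i)\le\frac2{\sqrt\beta}\,\pi_i(\mathcal H_i)\qquad\text{on }\{\tau=i\}.
\]
The events $\{\tau=i,\ x\in\mathcal H_i\}$ are disjoint. By \eqref{eq:I}, on each of them some mechanism is not private at $P^x$, so their total $\mathbf P$-measure is at most $\beta$. Using \eqref{eq:bayes} and $\mathcal G_n\subset\mathcal G_i$, we get
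\[
\mathbf P(\tau\le n,\ x\in\mathcal G_n)\le\sum_i\mathbf P(\tau=i,\ x\in\mathcal G_i)\le2\sqrt\beta .
\]
On the other hand, privacy and \eqref{eq:prior} give $\mathbf P(x\in\mathcal G_n)\ge1-2\beta$. As $\beta\le1/16$,
\begin{equation}\label{eq:good}
\EE_*\big[\one\{\tau=\infty\}\,\pi_n(\mathcal G_n)\big]\ge1-2\beta-2\sqrt\beta\ge3/8 .
\end{equation}

\emph{Step 2: the total information is small.} In this step and the next, fix a transcript with $\tau=\infty$ and $\mathcal G_n\ne\emptyset$. By the matrix determinant lemma,
\[
\det J_n=(16L_0)^d\prod_{i\le n}\big(1+p^2a_i^TJ_{i-1}^{-1}a_i\big)\le(16L_0)^d\exp(18np^2\eps^2/L_0).
\]
The coordinates of $a_i$ are $(f_{Y_i}(2j-1)-f_{Y_i}(2j))/(2d)$, and $f_{Y_i}\ge0$. For $x\in\mathcal G_n$ we have $P^0\le2P^x$, so
\[
\|a_i\|_2\le\|a_i\|_1\le\ell_i(0)\le2\ell_i(x)\le3 .
\]
Thus $\operatorname{tr}J_n\le16L_0d+9np^2$. Together these bounds give
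\begin{equation}\label{eq:det}
(\det J_n)^{1/d}\le\Delta:=\min\left\{16L_0\exp\Big(\frac{18np^2\eps^2}{dL_0}\Big),\ 16L_0+\frac{9np^2}{d}\right\}.
\end{equation}

\emph{Step 3: little information forces a large error.} Fix a coordinate $j$, and let $e_j$ be the $j$th unit vector. Put $\sigma_j^2=(J_n^{-1})_{jj}$ and $v=J_n^{-1}e_j/(2\sigma_j)$. Then $v_j=\sigma_j/2$ and $v^TJ_nv=1/4\le L_0/4$. As in \eqref{eq:cs}, this $v$ satisfies the hypotheses of Lemma~\ref{lem:shift} with $i=n$. Let
\[
V=\{x\in\mathcal G_n:|x_j-\hat x_j|<\sigma_j/4\},\qquad V'=\{x\in[-1,1]^d:|x_j-\hat x_j|\ge\sigma_j/4\}.
\]
The sets $V+v$ and $V-v$ are disjoint subsets of $V'$, so $\pi_n(V')\ge2e^{-1/2}\pi_n(V)\ge\pi_n(V)$. Also $\mathcal G_n\setminus V\subset V'$. Hence $\pi_n(V')\ge\pi_n(\mathcal G_n)/2$, and
\[
\int|x_j-\hat x_j|\,\pi_n(dx)\ge\frac{\sigma_j}{8}\,\pi_n(\mathcal G_n).
\]
By the inequality of arithmetic and geometric means, Hadamard's inequality and \eqref{eq:det},
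\[
\frac1d\sum_j\sigma_j\ge\Big(\prod_j(J_n^{-1})_{jj}\Big)^{1/(2d)}\ge(\det J_n)^{-1/(2d)}\ge\Delta^{-1/2}.
\]
Combining this with \eqref{eq:loss} and \eqref{eq:good}, we find
\[
\sup_x\EE_x\|\hat P_s-P^x\|_1\ge\EE_*\int\frac{\|\hat x-x\|_1}{d}\,\pi_n(dx)\ge\frac3{64}\,\Delta^{-1/2}.
\]
Since $d\ge k/3$, this proves part (i). \hfill$\blacksquare$

\subsection{Proof of part (ii)}

If a mechanism is private at $P^x$, then by \eqref{eq:I} its output law $q$ satisfies $\chi^2(q\|\nu)\le p^2(e^\eps-1)^2\le2p^2\eps^2$. Let $t>0$. Apply Lemma~\ref{lem:com} with $\PP'=\PP_*$ to the event that all mechanisms are private at $P^x$ and $\|\hat x-x\|_1\le td$. This gives
\[
\PP_x(\|\hat x-x\|_1\le td)\le\beta+e^{np^2\eps^2}\,\PP_*(\|\hat x-x\|_1\le td)^{1/2}.
\]
An $\ell_1$ ball of radius $td$ has volume $(2td)^d/d!\le2^d(et)^d$. By Jensen's inequality, the average of the right-hand side over uniform $x\in[-1,1]^d$ is at most $\beta+e^{np^2\eps^2}(et)^{d/2}$. For $t=e^{-2np^2\eps^2/d}/(16e)$ this is at most $1/2$. By \eqref{eq:loss}, $R_n\ge t/2$. \hfill$\blacksquare$

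\section{Proof of Theorem~\ref{th:rounds}}\label{app:rounds}

\begin{IEEEproof}[Proof of part (i)]
We may assume $n\ge r+1$, as the bound is trivial otherwise. Encode the symbols with $\lceil\log_2k\rceil$ bits. For $t=0,\dots,r$ let $h_t=\lceil\omega(1-2^{-t})\log_2k\rceil$ and $K_t=2^{h_t}$, and let $\mathcal A_t$ group the symbols by their first $h_t$ bits. Then $\mathcal A_0$ has one block and $\mathcal A_r$ consists of single symbols. The step from $\mathcal A_{t-1}$ to $\mathcal A_t$ has $K=K_{t-1}$ and $b=K_t/K_{t-1}$, so
\[
Kb^2=K_t^2/K_{t-1}\le4k^{2\omega(1-2^{-t})-\omega(1-2^{1-t})}=4k^\omega .
\]
Form $r+1$ groups of $N=\lfloor n/(r+1)\rfloor$ users. One group counts, and each of the others takes one splitting step. The first splitting slot uses the trivial envelope. It is always safe and does not depend on $\hat p$, so it shares the first round with the counting step. After that round, if $\hat p\le0$ or $N<4k^\omega M$, close the slot and output the uniform distribution. Otherwise continue, and output a distribution closest to the vector $\tilde P$ of the last step.

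As in \eqref{eq:union}, some step fails with probability at most $\beta/n$, so the protocol is $(\eps,\beta)$-private. The risk bound is trivial unless $np^2\eps^2\ge CrLk^\omega$. In that case, if no step fails, then $\hat p\ge p/2$ and the slot stays open. Lemma~\ref{lem:split} and \eqref{eq:count} then give
\[
\|\tilde P-P_s\|_1\le\frac{9+126k^{\omega/2}}{\hat p\eps}\sqrt{L/N}.
\]
The projection at most doubles this, and failures contribute at most $2/n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part (ii)]
We use the notation of Appendix~\ref{app:lower}, with $x\in\{-\frac12,\frac12\}^d$. Call a mechanism \emph{$\Gamma$-bounded at $u$} if $Q(y|s,u)\le\Gamma\nu(y)$ for all $y$. In that case $\sum_y\nu(y)f_y(u)^2\le\Gamma$. Put
\[
\Gamma_t=4k^{\omega(1-2^{1-t})},\qquad t=1,\dots,r .
\]
This sequence increases from $\Gamma_1=4$, and it satisfies $\Gamma_t^2=4k^\omega\Gamma_{t-1}$ and $k^\omega\Gamma_r=4k^2$.

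We first show that the mechanisms of round $t$ are likely to be $\Gamma_t$-bounded. Fix $x$ and $u$. Let $E_t$ be the event that all mechanisms before round $t$ are private at $P^x$ and $\Gamma_{t-1}$-bounded at $u$, while some mechanism of round $t$ is not $\Gamma_t$-bounded at $u$. For $t=1$ the first condition is empty. The event is determined by the seed and the reports before round $t$. Consider the alternative
\[
P'=(1-\zeta)P^x+\zeta\delta_u,\qquad\zeta=2/\Gamma_t\le1/2,
\]
where $\delta_u$ is the point mass at $u$. If a mechanism is not $\Gamma_t$-bounded at $u$, then $\PP'(Y=y\mid S=s)>2\nu(y)$ for some $y$, so it is not private at $P'$. Hence $\PP'(E_t)\le\beta$.

On $E_t$, every mechanism before round $t$ has output laws $q=\nu\lambda$ under $P^x$ and $q'=\nu\lambda'$ under $P'$, where
\[
\lambda'_y-\lambda_y=p\zeta(f_y(u)-\ell_y),\qquad\lambda'_y\ge\lambda_y/2\ge1/3 .
\]
Since $f_y(u)$ and $\ell_y$ are nonnegative,
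\[
\chi^2(q\|q')\le3p^2\zeta^2\sum_y\nu(y)\big(f_y(u)^2+\ell_y^2\big)\le3p^2\zeta^2(\Gamma_{t-1}+e^\eps)\le4p^2\zeta^2\Gamma_{t-1}=\frac{4p^2}{k^\omega}\le\frac1n .
\]
Lemma~\ref{lem:com} gives $\PP_x(E_t)\le\sqrt{e\beta}$.

Now fix a coordinate $j$. Let $G$ be the event that all mechanisms are private at $P^x$ and $\Gamma_r$-bounded at both $2j-1$ and $2j$. If all mechanisms are private and no $E_t$ occurs for either symbol, then $G$ holds, by induction on $t$. So
\[
\PP_x(G^c)\le\beta+2r\sqrt{e\beta}\le5r\sqrt\beta\le1/4 .
\]
Let $x'$ be $x$ with coordinate $j$ negated, and let primes now refer to $P^{x'}$. Since $P^{x'}\ge P^x/3$, on $G$ we have $\lambda_y'\ge\lambda_y/3\ge1/4$. Therefore
\[
\chi^2(q\|q')\le\frac{4p^2}{(2d)^2}\sum_y\nu(y)\big(f_y(2j-1)-f_y(2j)\big)^2\le\frac{2p^2\Gamma_r}{d^2}\le\frac{72p^2}{k^\omega}\le\frac1n .
\]
Let $\phi(x)$ be the probability under $\PP_x$ that $\hat x_j$ and $x_j$ have different signs, counting zero as positive. Apply Lemma~\ref{lem:com} to the event that $G$ holds and $\hat x_j$ has the sign of $x_j$. This gives
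\[
3/4-\phi(x)\le\sqrt{e\,\phi(x')},
\]
and so $\phi(x)+\phi(x')\ge1/10$. For uniform $x$, each sign is thus wrong with probability at least $1/20$. A wrong sign costs $|\hat x_j-x_j|\ge1/2$, and \eqref{eq:loss} gives $R_{n,r}\ge1/40$.
\end{IEEEproof}

\section{Proofs of the corollaries}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:sample}]
Let $\Phi$ be the claimed order. Suppose that $R_n\le\alpha$. Since $\alpha^2L_0$ is below a small constant, the two terms of Theorem~\ref{th:lower}(i) give $np^2/k\ge c/\alpha^2$ and $np^2\eps^2/(kL_0)\ge c\log(1/(\alpha^2L_0))$. Hence $n\ge c\Phi$.

Conversely, take $n=\lceil C_1\Phi\rceil$ with $C_1\ge4$. Each of $m$, $k$, $1/\alpha$, $1/\eps$, $1/p$ and $L_0$ is at most $1/\beta$. Therefore $L_0\le L\le C(1+\log C_1)L_0$, and
\[
\frac{np^2\eps^2}{kL}\ge\frac{C_1}{C(1+\log C_1)}\log\frac1{\alpha^2L_0}.
\]
For a large universal $C_1$, Theorem~\ref{th:upper} applies and each of its two terms is at most $\alpha/2$.
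\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:heavy}]
Let $N=\lfloor n/2\rfloor$ users count. If $\hat p\le0$ or $N<12KM\lceil\log_2k\rceil$, close the slot and output the empty list. Otherwise split along a binary tree, with one change. After each step, merge all blocks with $\mu(B)<1/(2K)$ into a single discard block, which is never split again, and add up their values of $\mu$. The result is still an envelope, and at most $2K$ other blocks remain. Every step thus starts from at most $3K$ blocks and has $b=2$, so $12KM$ users suffice in Lemma~\ref{lem:split}. After $\lceil\log_2k\rceil$ steps the remaining blocks are single symbols, and they form the list.

Privacy follows as in \eqref{eq:union}. If no step fails, each discarded block had $P_s(B)\le2\mu(B)<1/K$ when it was merged. So no symbol of probability at least $1/K$ is lost. Finally, if $np^2\eps^2\ge CKL\log k$, then \eqref{eq:count} gives $\hat p\ge p/2$, and the slot stays open.
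\end{IEEEproof}

\end{document}
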